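# Estimating Discontinuous Functions at One-Sided Jumps under Unknown Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function is to be estimated at a jump from $N$ observations in a band. A proportion of at least $\alpha>1/2$ of them comes from the smooth piece of interest. The means of the others are arbitrary, except that all lie at least $c$ above the target or all at least $c$ below it. The errors are independent with a common unknown symmetric distribution. We give an estimator which uses only $\alpha$ and $c$ and is consistent whenever the characteristic function of the errors is nonzero almost everywhere.

We then consider the class of error distributions whose characteristic functions exceed a fixed fraction of a regular, monotone characteristic function $e^{-Q}$. The minimax rate is $N^{-1/2}$ if and only if $\int_1^\infty Q(t)t^{-2}dt<\infty$. In that case it is attained by an asymptotically linear estimator with bounded influence function. If $e^{-Q}$ belongs to a supersmooth normal scale mixture, we determine the minimax rate up to logarithmic factors, and the first estimator attains it without knowing $Q$. If jumps in both directions may occur in the same band, then no estimator converges faster than logarithmically over these supersmooth classes.

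**Key words** Robust Estimators, Discontinuous Functions, Unknown Error Distribution, Minimax Rate, Characteristic Function.

## 1 Introduction

Let $\theta=\mu(x_0)$ be the value of an unknown regression function, and let $Y_n=\mu(x_n)+Z_n$, $n=1,\dots,N$, be the observations in a band around $x_0$. The errors $Z_n$ are independent with distribution $P$. If $\mu$ jumps inside the band, then a local estimator should follow the majority of the data. Müller (2002) derived the limit distribution of asymptotically linear local estimators in this situation. She reduced their consistency to the condition that the underlying functional returns $\theta$ at a mixture of two shifts of $P$. Few estimators satisfy this condition. The least trimmed squares estimator does so if $P$ has compact support and the jump is large.

Similar restrictions appear in later work. Hillebrand and Müller (2007) proved consistency at edges and corners for the M-smoother of Chu et al. (1998) and for a trimmed version, provided that the jump exceeds the width of the support of $P$. Arias-Castro and Donoho (2009) showed that at a fixed noise level the running median has the same worst-case rate as the running mean.

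Overlapping components have been treated in two other settings. Bordes et al. (2006), Hunter et al. (2007) and Butucea and Vandekerkhove (2014) allow an unknown symmetric $P$, but fit a fixed finite number of levels. The literature on mean-shift contamination allows arbitrary levels without a minimal jump size, but takes $P$ as known, at least up to scale. For normal errors the optimal rate there is $(\log N)^{-1/2}$ (Kotekal and Gao 2024), or $(\log N)^{-3/2}$ for positive shifts (Carpentier et al. 2021). Diakonikolas et al. (2026) treat general known $P$.

Here both the symmetric error distribution and the function beyond the jump are unknown. We ask how well any estimator can follow the majority if the jump has one direction and size at least $c$. Theorem 1 gives consistency for every $c>0$ if the characteristic function of $P$ is nonzero almost everywhere, which includes all bounded errors. Theorem 2 gives asymptotically linear estimators satisfying Müller's condition when a logarithmic integral is finite. Under regularity assumptions, Theorem 3 shows that this integral condition is necessary for the rate $N^{-1/2}$. It also gives the minimax rate, up to logarithmic factors, for the classes defined by the Cauchy, Student, logistic and normal distributions. Theorem 4 shows that the restriction to one direction cannot be dropped.

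The main idea is to regard the minority as an echo of the majority. If the echo is one-sided and weaker than the signal, its delay survives inversion and taking logarithms in the convolution algebra. This principle comes from signal processing (Bogert et al. 1963, Oppenheim et al. 1968). Our fitting criterion is of the type used by Hunter et al. (2007), Butucea and Vandekerkhove (2014) and Delaigle and Hall (2016).

## 2 The model and the estimators

Fix $\alpha\in(\frac12,1)$, $c>0$ and $b\ge0$. We observe $Y_n=\mu_n+Z_n$, $n=1,\dots,N$, where the $Z_n$ are independent with a distribution $P$ which is symmetric about zero. Let $\mathcal M_N$ be the set of all $(\theta,\mu_1,\dots,\mu_N)$ for which there is an index set $I$ with $|I|\ge\alpha N$ such that

- $|\mu_n-\theta|\le b/\sqrt N$ for $n\in I$, and
- either $\mu_n\ge\theta+c$ for all $n\notin I$, or $\mu_n\le\theta-c$ for all $n\notin I$.

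The set $I$ and the direction of the jump are unknown, and $I$ may contain all indices. For large $N$ and suitable $b$, this includes the model of Müller (2002) with majority $\alpha$ and a jump larger than $c$. It also includes designs in any dimension, edges of any shape, and arbitrary texture beyond the edge.

For a finite measure or integrable function $H$ we write $\varphi_H(t)=\int e^{itx}H(dx)$. Its total variation norm is $\|H\|_1$ and its reflection at zero is $\check H$. The point mass at $x$ is $\delta_x$. Set
$$\varphi_N(t)=\frac1N\sum_{n=1}^Ne^{itY_n},\qquad \|f\|^2=\int\frac{|f(t)|^2}{(1+t^2)^2}\,dt .$$

Let $\mathcal G$ be the set of probability measures $G$ with an atom of mass at least $\alpha$ at a point $\theta(G)$, and with all other mass in $[\theta(G)+c,\infty)$ or all other mass in $(-\infty,\theta(G)-c]$. To an element of $\mathcal M_N$ we attach the empirical distribution $G\in\mathcal G$ of the means, with $\mu_n$ replaced by $\theta$ for $n\in I$. With $F=P*G$, the decomposition into variance and squared bias gives
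$$\mathrm E|\varphi_N(t)-\varphi_F(t)|^2\le(1+b^2t^2)/N. \tag{1}$$

The function $\varphi_F\overline{\varphi_G}=\varphi_P|\varphi_G|^2$ is real. Our first estimator is therefore $\tilde\theta_N=\theta(\tilde G)$, where $\tilde G\in\mathcal G$ satisfies
$$\|\mathrm{Im}(\varphi_N\overline{\varphi_{\tilde G}})\|\le\inf_{G'\in\mathcal G}\|\mathrm{Im}(\varphi_N\overline{\varphi_{G'}})\|+N^{-1/2}. \tag{2}$$
Taking the first such element of a countable weakly dense subset of $\mathcal G$ makes it measurable. It depends only on $\alpha$ and $c$. We do not discuss its computation.

A *test function* is a real $C^\infty$ function $g$ with $g(0)=1$ and $g(x)=0$ for $|x|\ge c$. For an even test function set $K=-\varphi_g'/(2\pi)$. Integration by parts and Fourier inversion give
$$\int tK(t)\,dt=1,\qquad\int K(t)\sin(tx)\,dt=xg(x). \tag{3}$$
Our second estimator is
$$\hat\theta_N=\tilde\theta_N+\int K(t)\,\mathrm{Arg}\big(e^{-it\tilde\theta_N}\varphi_N(t)\big)\,dt ,$$
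where $\mathrm{Arg}$ is the principal argument and $\mathrm{Arg}\,0=0$.

## 3 Asymptotic behavior

The accuracy of $\tilde\theta_N$ is governed by
$$\omega_P(\eta)=\inf_g\ \eta\left(\int\frac{(|\varphi_g(t)|^2+|\varphi_g'(t)|^2)(1+t^2)^2}{(\eta+|\varphi_P(t)|)^2}\,dt\right)^{1/2},$$
where the infimum is over all test functions.

**Theorem 1** *There is a constant $C_0$, depending only on $\alpha$ and $b$, with the following property. Let $P$ be symmetric, let the means belong to $\mathcal M_N$, and let at most $\epsilon N$ observations be replaced by arbitrary outliers. Set $\eta=N^{-1/2}+\epsilon$. Then for every $\xi\ge1$ with $C_0\xi\,\omega_P(\eta)\le1$,*
$$\Pr\big(|\tilde\theta_N-\theta|>C_0\xi\,\omega_P(\eta)\big)\le\xi^{-2}.$$
*If $\varphi_P\neq0$ almost everywhere, then $\omega_P(\eta)\to0$ as $\eta\to0$.*

If $P$ is supported in $[-s,s]$, then $\varphi_P$ is entire and has only isolated zeros. Hence $\tilde\theta_N$ is consistent, uniformly on $\mathcal M_N$, however small $c$ is. If $c>2s$, we can take $g$ proportional to $P*P$ convolved with a narrow smooth bump. This gives $\omega_P(\eta)=O(\eta)$ and thus the rate $N^{-1/2}$.

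From now on there are no outliers. For a nondecreasing function $Q:[0,\infty)\to[0,\infty)$ and a fixed $\kappa\in(0,1)$ define
$$\mathcal P=\{P\text{ symmetric}:\ |\varphi_P(t)|\ge\kappa\,e^{-Q(|t|)}\text{ for all }t\}.$$
The decisive condition is
$$\int_1^\infty\frac{Q(t)}{t^2}\,dt<\infty. \tag{4}$$

**Theorem 2** *If (4) holds, then there is an even test function, depending only on $c$ and $Q$, such that uniformly on $\mathcal P$ and $\mathcal M_N$*
$$\hat\theta_N-\theta=\frac1N\sum_{n=1}^N\psi_F(Y_n)+O_p(N^{-1}),\qquad \psi_F(y)=\int K(t)\,\mathrm{Im}\frac{e^{ity}}{\varphi_F(t)}\,dt .$$
*The functions $\psi_F$ are uniformly bounded and satisfy $\int\psi_F\,dF=0$. The same expansion holds for an independent sample from $F=P*G$ with $G\in\mathcal G$ and $\theta=\theta(G)$.*

For two-point distributions $G$ this is the asymptotic linearity required by Müller (2002), with centering exactly at $\theta$. The summands are independent and bounded. So $\sqrt N(\hat\theta_N-\theta)$ is asymptotically normal whenever the mean and variance of $N^{-1/2}\sum\psi_F(Y_n)$ converge, and this mean is zero if $b=0$.

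With $Q(t)=t/\log^2(e^2+t)$, one estimator covers the Laplace distributions and the symmetric stable distributions of index below one, at every scale. It also covers a normal distribution contaminated by any positive proportion of one of them.

To discuss optimality, let $R_N$ be the infimum of all $r$ for which some estimator $\theta_N^*$ satisfies
$$\sup_{\mathcal P}\ \sup_{\mathcal M_N}\ \Pr(|\theta_N^*-\theta|>r)\le\tfrac14 .$$
Below, $C$ denotes a positive constant which does not depend on $N$ and may change from line to line. We use two assumptions.

A) $e^{-Q(|t|)}$ is the characteristic function of a distribution $P_0$. The function $Q$ is nondecreasing and continuously differentiable on $(0,\infty)$. For $t\ge1$ it satisfies $Q'(t)\le C(1+Q(t))$ and $Q(t)\ge2\log t-C$.

B) $Q'(t)/t$ is nonincreasing, and $Q(t)\ge t^\beta/C-C$ for some $\beta>0$.

For a scale mixture of centered normal distributions, $e^{-Q(\sqrt s)}$ is a Laplace transform and hence log-convex. So $Q'(t)/t$ is nonincreasing and $Q'(t)\le2Q(t)/t$. For these distributions only the lower bounds on $Q$ have to be checked. The lower bound in B) is what we call supersmoothness.

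Set $L=\frac12\log N$, $w(t)=(L-Q(|t|))_+$ and
$$V_N=\inf_{s>0}\left\{cs+\frac2\pi\int_0^{\pi/2}w\Big(\frac{s}{\sin\zeta}\Big)d\zeta\right\}. \tag{5}$$

**Theorem 3** *Let Assumption A) hold.*

*a) If (4) holds, then $R_N\asymp N^{-1/2}$. If (4) fails, then $\sqrt N R_N\to\infty$.*

*b) If Assumption B) holds as well, then for large $N$*
$$(\log N)^{-C}e^{-V_N}\le R_N\le(\log N)^{C}e^{-V_N}.$$

*Both upper bounds are attained by $\tilde\theta_N$, which depends neither on $Q$ nor on $\kappa$.*

**Corollary 1** *The minimax rate is as follows.*

| $P_0$ | $R_N$ |
|---|---|
| Laplace, or stable with index below 1 | $\asymp N^{-1/2}$ |
| Cauchy with scale $\sigma$, Student $t_\nu$ (with $\sigma=\sqrt\nu$), logistic (with $\sigma=\pi$) | $N^{-\gamma}(\log N)^{O(1)}$, where $\gamma=\frac1\pi\arctan\sinh\frac{\pi c}{2\sigma}$ |
| stable with $Q(t)=(\sigma t)^\beta$, $1<\beta<2$ | $\exp\{-(c/\sigma+o(1))(\frac12\log N)^{1/\beta}\}$ |
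| normal with variance $\sigma^2$ | $\exp\{-(c/\sigma)\sqrt{\log N}\}\,(\log N)^{O(1)}$ |

Thus, under A), the size of the jump does not decide whether the rate $N^{-1/2}$ is possible. In the last three rows it enters the exponent. In the Cauchy case $\gamma\approx0.37$ for $c=\sigma$ and $\gamma\approx0.47$ for $c=2\sigma$.

Finally, define $R_N^{\pm}$ like $R_N$, but require only $|\mu_n-\theta|\ge c$ for $n\notin I$.

**Theorem 4** *Under Assumptions A) and B), $R_N^\pm\ge(\log N)^{-1/\beta}/C$ for large $N$.*

So the rate is at best logarithmic if jumps in both directions occur together, even for the stable classes in which $R_N\asymp N^{-1/2}$.

The lower bounds in Theorems 3 and 4 use the whole model. The set $I$ has no structure, the jumps have no upper bound, and the members of $\mathcal P$ need not be unimodal or have light tails. These bounds do not apply if, for example, $I$ is known to be an interval.

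## 4 Proofs of the theorems

Lemmas 1 to 4 prepare the upper bounds, and Lemmas 5 to 7 the lower bounds.

**Lemma 1** *Let $G,G'\in\mathcal G$ and $\Delta=|\theta(G)-\theta(G')|$. Then every test function $g$ satisfies*
$$2\Delta\le\frac1{\pi(2\alpha-1)^4}\int\big(|\varphi_g'|+2\Delta|\varphi_g|\big)\,\big|\mathrm{Im}(\varphi_G\overline{\varphi_{G'}})\big|\,dt .$$

*Proof*
We can write
$$\varphi_G(t)=\alpha_1e^{it\theta(G)}(1+\varphi_r(t)), \tag{6}$$
where $\alpha_1\ge\alpha$, $\|r\|_1\le(1-\alpha)/\alpha<1$, and $r$ is concentrated on $[c,\infty)$ or on $(-\infty,-c]$. Let $\mathcal A$ be the set of finite signed measures of the form $\delta_0+h$ with $h$ concentrated on $[c,\infty)$. It is closed under convolution.

If $r$ is concentrated on $[c,\infty)$, set $U=\delta_0+r$. Otherwise let $U$ be the convolution inverse of $\delta_0+\check r$, so that $\varphi_U=1/\overline{(1+\varphi_r)}$. In both cases $\varphi_U$ has the same argument as $1+\varphi_r$. By the Neumann series, $U$ and $U^{-1}$ belong to $\mathcal A$ and have norm at most $1/(2\alpha-1)$. Define $U'$ for $G'$ in the same way.

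By symmetry we may assume $\theta(G)\ge\theta(G')$. Set $H=\delta_\Delta*U*U'^{-1}$. This measure is the sum of $\delta_\Delta$ and a signed measure on $[\Delta+c,\infty)$. The functions $\varphi_H$ and $\varphi_G\overline{\varphi_{G'}}$ have the same argument. Moreover $|\varphi_H|\le(2\alpha-1)^{-2}$ and $|\varphi_G\varphi_{G'}|\ge(2\alpha-1)^2$. Hence
$$|\mathrm{Im}\,\varphi_H|\le(2\alpha-1)^{-4}|\mathrm{Im}(\varphi_G\overline{\varphi_{G'}})|.$$

Let $p(x)=(x+\Delta)g(x-\Delta)$. The function $p(x)-p(-x)$ equals $2\Delta$ at $x=\Delta$ and vanishes for $x\ge\Delta+c$. By Fourier inversion,
$$2\Delta=\int(p(x)-p(-x))\,H(dx)=-\frac i\pi\int\varphi_p\ \mathrm{Im}\,\varphi_H\,dt .$$
The assertion follows from $\varphi_p(t)=e^{it\Delta}(-i\varphi_g'(t)+2\Delta\varphi_g(t))$. □

The next construction is classical (Ingham 1934, Koosis 1988).

**Lemma 2** *If (4) holds, there is an even test function with $|\varphi_g(t)|+|\varphi_g'(t)|\le C\exp(-2Q(|t|)-\sqrt{|t|})$.*

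*Proof*
Set $\bar Q(t)=2Q(t)+\sqrt t$ and $s_j=\inf\{t\ge1:\bar Q(t)\ge j\}$ for $j\ge1$. Then
$$\sum_j\frac1{s_j}=\int_1^\infty\frac{\#\{j:s_j<t\}}{t^2}\,dt\le\int_1^\infty\frac{\bar Q(t)}{t^2}\,dt<\infty .$$
Choose $j_0$ with $\sum_{j\ge j_0}e/s_j<c$, and convolve the uniform distributions on $[-e/s_j,e/s_j]$, $j\ge j_0$. The result has the characteristic function $\prod_{j\ge j_0}\frac{\sin(et/s_j)}{et/s_j}$.

For $|t|\ge1$, at least $\bar Q(|t|)-j_0$ factors have modulus at most $1/e$, and all factors have modulus at most one. The derivative of the $j$th factor is bounded by $e/s_j$. Hence the product and its derivative are $O(e^{-\bar Q(|t|)})$, and the convolution has a smooth density. Convolutions of symmetric unimodal distributions are symmetric and unimodal, so the density is positive at zero. Divide it by this value. □

Under A) and B) the function $Q$ is strictly increasing. Define $T$ by $Q(T)=L$, so that $T\le CL^{1/\beta}$ for large $N$. Set
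$$X(s)=\frac2\pi\int_s^T\frac{Q'(t)}{\sqrt{t^2-s^2}}\,dt\quad(0<s<T),\qquad X(s)=0\quad(s\ge T).$$
For $x>0$ let $a(x)\in[0,T]$ be the Lebesgue measure of $\{s>0:X(s)>x\}$. This is a nonincreasing function of $x$. The next lemma is an Abel inversion. Superpositions of this type are known in potential theory (Buyarov and Rakhmanov 1999).

**Lemma 3** *Under Assumptions A) and B),*
$$\int_0^\infty\sqrt{(a(x)^2-t^2)_+}\,dx=w(t),\qquad V_N=\int_0^T\min(c,X(s))\,ds=\int_0^ca(x)\,dx .$$
*Moreover $a(x)\le L/x$, and $V_N\ge\sqrt L/C$ for large $N$.*

*Proof*
Let $k(t)=1_{(0,T)}(t)Q'(t)/t$. Then $X(s)=\frac2\pi\int_0^\infty k(\sqrt{s^2+v^2})\,dv$. Hence $X$ is nonincreasing and $a$ is its generalized inverse. Integration over level sets, followed by polar coordinates in the $(r,v)$-plane, gives
$$\int_0^\infty\sqrt{(a(x)^2-t^2)_+}\,dx=\int_0^\infty X(\sqrt{t^2+r^2})\,dr=\int_0^\infty k(\sqrt{t^2+\varrho^2})\,\varrho\,d\varrho=w(t).$$
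For $t=0$ this says $\int_0^\infty a=L$, so that $a(x)\le L/x$.

For $s<T$, Fubini's theorem yields
$$\frac2\pi\int_0^{\pi/2}w\Big(\frac s{\sin\zeta}\Big)d\zeta=\frac2\pi\int_s^TQ'(t)\arccos\frac st\,dt=\int_s^TX(r)\,dr .$$
Since $X$ is nonincreasing, the infimum in (5) equals $\int_0^T\min(c,X)=\int_0^ca$.

Finally, B) implies $Q(t)\le C(1+t^2)$. For $s\le\sqrt L/C$ we therefore have $w(2s)\ge L/2$, and the second term in (5) is at least $L/3$. For larger $s$ the first term is at least $c\sqrt L/C$. □

**Lemma 4** *Under Assumptions A) and B), $\sup_{P\in\mathcal P}\omega_P(N^{-1/2})\le CTL^{7/2}e^{-V_N}$ for large $N$.*

*Proof*
Set $\ell=c-1/L\ge c/2$. For complex $z$ let $y(x,z)$, $0\le x\le\ell$, solve
$$y''=(a(x)^2-z^2)\,y,\qquad y(0)=0,\quad y'(0)=1 .$$
Iterating the equation $y(x)=\frac{\sin zx}z+\int_0^x\frac{\sin z(x-s)}z\,a(s)^2y(s)\,ds$ gives
$$y(\ell,z)=\sum_{j\ge0}\ \int_{0<x_1<\dots<x_j<\ell}\ \prod_{i=1}^ja(x_i)^2\ \prod_{i=0}^j\frac{\sin z(x_{i+1}-x_i)}{z}\ dx_1\cdots dx_j ,$$
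with $x_0=0$ and $x_{j+1}=\ell$. Now $t\mapsto\sin(tx)/t$ is the Fourier transform of $\frac121_{[-x,x]}$. Hence $y(\ell,\cdot)=\varphi_{g_0}$ for a nonnegative, even, unimodal function $g_0$ on $[-\ell,\ell]$ with integral $y(\ell,0)$.

We first bound $y(\ell,0)$ from below. Set $A(x)=\int_0^xa$ and $y_0=T^{-1}\sinh A$. Since $a$ is nonincreasing and $a\le T$, we have almost everywhere
$$y_0'(x)=\frac{a(x)}T+\frac{a(x)}T\int_0^xa\sinh A\le1+\int_0^xa^2y_0 .$$
Thus $y_0(x)\le x+\int_0^x(x-s)a(s)^2y_0(s)\,ds$, and iteration shows $y_0\le y(\cdot,0)$. Lemma 3 gives $A(\ell)\ge V_N-2/c\to\infty$. Therefore
$$y(\ell,0)\ge e^{V_N}/(CT). \tag{7}$$

Next we bound $y(\ell,z)$ from above by an energy estimate of Liouville–Green type. Let $t$ be real and $|z-t|\le1/(1+|t|)$, so that $|z^2-t^2|\le2$. Suppose first that $a$ is any smooth nonnegative nonincreasing function. Set
$$q=a^2-t^2,\qquad\lambda=\sqrt{\max(|q|,1)},\qquad E=\lambda^2|y|^2+|y'|^2 .$$
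Using $2|y||y'|\le E/\lambda$ and $|\lambda^2+q|/\lambda\le2\sqrt{q_+}+2$, we obtain
$$E'\le2\lambda\lambda'|y|^2+2(|\lambda^2+q|+2)|y||y'|\le\big(2(\lambda'/\lambda)_++2\sqrt{q_+}+4\big)E .$$
The function $\lambda\ge1$ is first nonincreasing and then nondecreasing, so $\int_0^\ell(\lambda'/\lambda)_+\le\log\lambda(\ell)$. Since $E(0)=1$,
$$|y(\ell,z)|\le\frac{\sqrt{E(\ell)}}{\lambda(\ell)}\le\exp\Big(2c+\int_0^\ell\sqrt{(a^2-t^2)_+}\Big).$$
Both ends of this inequality are continuous under bounded almost everywhere convergence of $a$. So it holds for our $a$. Lemma 3 and Cauchy's estimate now give
$$|\varphi_{g_0}(t)|+|\varphi_{g_0}'(t)|\le C(1+|t|)e^{w(t)} .$$

Let $g_1$ be the convolution of $g_0$ with a fixed smooth, even, unimodal probability density, rescaled to have support $[-1/L,1/L]$. Then $g_1$ is even, unimodal and supported in $[-c,c]$. Hence $g_1(0)\ge y(\ell,0)/(2c)$. By (7), the test function $g=g_1/g_1(0)$ satisfies
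$$|\varphi_g(t)|+|\varphi_g'(t)|\le CTe^{-V_N}(1+|t|)(1+|t|/L)^{-4}e^{w(t)} .$$
For $\eta=N^{-1/2}=e^{-L}$ and $P\in\mathcal P$ we have $\eta/(\eta+|\varphi_P|)\le e^{-w}/\kappa$. The assertion follows from $\int(1+|t|)^6(1+|t|/L)^{-8}dt\le CL^7$. □

We use Le Cam's two-point method in the following form.

**Lemma 5** *Let $P,P'\in\mathcal P$, and let $G,G'\in\mathcal G$ have atoms of mass at least $(1+\alpha)/2$ at $\theta$ and $\theta'$. Suppose that the probabilities of any event under the $N$-fold products of $P*G$ and $P'*G'$ differ by at most $1/4$. Then $R_N\ge|\theta-\theta'|/2$ for $N\ge N_0(\alpha)$. The same holds for $R_N^\pm$ if the remaining mass of $G$ and $G'$ merely lies at distance at least $c$ from the respective atom.*

*Proof*
Draw the $\mu_n$ independently from $G$ or from $G'$. By Chebyshev's inequality they belong to the model, with target $\theta$ or $\theta'$, with probability $1-O(1/N)$. An estimator with accuracy $r<|\theta-\theta'|/2$ would give a test whose error probabilities sum to at most $\frac12+O(1/N)$. But this sum is at least $\frac34$. □

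Under A), the function $v(t)=(1+Q(t))e^{-Q(t)}\le1$ is nonincreasing. For $S\ge2$ and $|t|\ge2$ set
$$\tau(S)^2=\int_{S-1}^\infty u^2v(u)^2\,du<\infty,\qquad W_N(t)=1+\sqrt N\,v(|t|-1).$$
Let $\Lambda_N(S)$ be the smallest constant such that every complex integrable function $h$ supported in $[-c,c]$ satisfies
$$\sup_{|t|\le S}|\varphi_h(t)|\le\Lambda_N(S)\,\sup_{|t|\ge2}\frac{|\varphi_h(t)|}{W_N(t)} . \tag{8}$$

**Lemma 6** *Let Assumption A) hold.*

*a) $\Lambda_N(S)\le e^{2c}(1+\sqrt N)$.*

*b) If (4) fails, then $\Lambda_N(S)=o(\sqrt N)$ for every fixed $S$.*

*c) If Assumption B) holds, then $\Lambda_N(S)\le(2+L)e^{V_N+2c}$.*

*Proof*
The identity $(\mathrm{Re}\sqrt\zeta)^2=(|\zeta|+\mathrm{Re}\,\zeta)/2$ for the principal root shows that, for $s>0$,
$$|\mathrm{Im}\,z|\le\mathrm{Re}\sqrt{s^2-z^2}\le s+|\mathrm{Im}\,z| .$$
Let $\tilde a$ be a bounded measurable function on $(0,c]$ with $\tilde a\ge s_0>0$, and set
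$$u(z)=\int_0^c\mathrm{Re}\sqrt{\tilde a(x)^2-z^2}\,dx .$$
This function is continuous, and it is harmonic outside the slits $\{t\in\mathbb R:|t|\ge s_0\}$. Since $|\varphi_h(z)|\le\|h\|_1e^{c|\mathrm{Im}\,z|}$, the function $\log|\varphi_h|-u$ is subharmonic and bounded above outside the slits. The Phragmén–Lindelöf maximum principle gives
$$|\varphi_h(z)|\le e^{u(z)}\sup_{|t|\ge s_0}|\varphi_h(t)|e^{-u(t)} . \tag{9}$$

a) With $\tilde a\equiv s_0=2$, inequality (9) implies
$$|\varphi_h(z)|\le e^{c(2+|\mathrm{Im}\,z|)}\sup_{|t|\ge2}|\varphi_h(t)| . \tag{10}$$
Now use $W_N\le1+\sqrt N$.

b) Suppose that the assertion is false. Then along a subsequence there are $h_N$ with $|\varphi_{h_N}(t)|\le N^{-1/2}+v(|t|-1)$ for $|t|\ge2$ and with $\sup_{|t|\le S}|\varphi_{h_N}|$ bounded away from zero. By (10) and Montel's theorem, a further subsequence converges locally uniformly to an entire function $\Phi\not\equiv0$. The function $e^{icz}\Phi(z)$ is bounded in the upper half plane, and
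$$|\Phi(t)|\le v(|t|-1)\le2e^{-Q(|t|-1)/2}\qquad(|t|\ge2).$$
The boundary values of a nonzero bounded analytic function on a half plane have a convergent logarithmic integral (see Koosis 1988). Thus $\int\log|\Phi(t)|\,(1+t^2)^{-1}dt>-\infty$. This implies (4), a contradiction.

c) Take $\tilde a=a+2$ and $s_0=a(c)+2$. Let $|t|\ge s_0$. Then $((a+2)^2-t^2)_+\ge(a^2-(|t|-2)^2)_+$, and the right side vanishes for $x>c$. Lemma 3 yields $u(t)\ge w(|t|-2)\ge w(|t|-1)$. Distinguishing the cases $Q\le L$ and $Q>L$ shows $\sqrt N\,v\le(1+L)e^w$. Hence $W_N\le(2+L)e^u$ on the slits. On the real line $u\le u(0)=V_N+2c$. Now apply (9). □

**Lemma 7** *Under Assumption A) there is a constant $C$, independent of $N$ and $S\ge2$, such that $R_N\ge1/(CM)$ for $N\ge N_0(\alpha)$, where*
$$M=(1+\Lambda_N(S))S^2+\sqrt N\,\tau(S).$$

*Proof*
Let $\bar P$ be the convolution of $P_0$ with a mixture of $\delta_0$ and the standard Cauchy distribution, in which the Cauchy part has weight $(1-\kappa)/2$. Then $\varphi_{\bar P}\ge\frac{1+\kappa}2\varphi_{P_0}$. The density of $\bar P$ satisfies $\bar f(y)\ge1/(C(1+y^2))$. By A), $|\varphi_{\bar P}(t)|+|\varphi_{\bar P}'(t)|\le Cv(|t|)$ for $|t|\ge1$.

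We first construct a function $m$ which vanishes on $[-c,c]$ and whose Fourier transform is close to $-it$. Set $\nu_0(dt)=\frac{it}{2\pi}1_{[-S,S]}(t)\,dt$. Consider the linear functional
$$\varphi_h(-\,\cdot)/W_N\ \longmapsto\ \int\varphi_h(-t)\,\nu_0(dt),$$
where $h$ is integrable and supported in $[-c,c]$. By (8) it is well defined on a subspace of $C_0(\{|t|\ge2\})$, with norm at most $\Lambda_N(S)S^2$. The theorems of Hahn–Banach and Riesz give a complex measure $\nu$ on $\{|t|\ge2\}$ with $\int W_N\,d|\nu|\le\Lambda_N(S)S^2$ such that
$$D(x)=\int e^{-itx}(\nu-\nu_0)(dt)=0\qquad(|x|\le c).$$

Fix a real even Schwartz function $k$ with $k(0)=1$ and with $\varphi_k$ supported in $[-1,1]$. Set $m=kD$. Then $m=0$ on $[-c,c]$ and $\|m\|_1\le CM$. Since $\frac i{2\pi}\int\varphi_k(t-s)\,s\,ds=it$, we have
$$B(t):=it+\varphi_m(t)=\int\varphi_k(t-s)\,\nu(ds)+\frac i{2\pi}\int_{|s|>S}\varphi_k(t-s)\,s\,ds .$$
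The last term vanishes for $|t|\le S-1$, and both it and its derivative are $O(|t|)$. In the Sobolev norm $\|f\|_{H^1}^2=\int(|f|^2+|f'|^2)$ we therefore get
$$\|\varphi_{\bar P}B\|_{H^1}\le C\int v(|s|-1)\,|\nu|(ds)+C\tau(S)\le CM/\sqrt N .$$

Replace $m$ by the odd part of its real part. This replaces $B(t)$ by the average of $B(t)$, $-B(-t)$, $\overline{B(-t)}$ and $-\overline{B(t)}$, so the bounds on $\|m\|_1$ and $\|\varphi_{\bar P}B\|_{H^1}$ remain true. By Plancherel's theorem, $\varphi_{\bar P}B=\varphi_\rho$ for a real integrable function $\rho$ with
$$\int\rho^2/\bar f\le C\int(1+y^2)\rho(y)^2\,dy\le CM^2/N . \tag{11}$$

Now we split $m$ into a one-sided part, which goes into the means, and a symmetric part, which goes into the errors. Let $\mathrm{CP}(\Pi)$ be the compound Poisson distribution with characteristic function $\exp\int(e^{itx}-1)\Pi(dx)$. Such alternatives were used in deconvolution by Gugushvili et al. (2010). For a small constant $\epsilon>0$, for $\Delta=\epsilon/M$ and for $s\in[-1,1]$ set
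$$\Pi_s(dx)=2\Delta\big(|m(x)|+s\,m(x)\big)1_{\{x>0\}}\,dx,\qquad\Sigma_s(dx)=\Delta\big(|m(x)|-s\,m(|x|)\big)\,dx,$$
$$G^{(s)}=\delta_{s\Delta}*\mathrm{CP}(\Pi_s),\qquad P^{(s)}=\bar P*\mathrm{CP}(\Sigma_s).$$
Both intensity measures are nonnegative with mass at most $C\epsilon$. The first is concentrated on $[c,\infty)$ and the second is symmetric. For small $\epsilon$ it follows that $P^{(s)}\in\mathcal P$, and that $G^{(s)}\in\mathcal G$ has an atom of mass at least $(1+\alpha)/2$ at $s\Delta$.

Write $P^{(s)}*G^{(s)}=\bar P*H_s$ with $H_s=\delta_{s\Delta}*\mathrm{CP}(\Pi_s+\Sigma_s)$. Since $m$ is odd, $\partial_s(\Pi_s+\Sigma_s)=\Delta m\,dx$ and $\int m=0$. Hence
$$\partial_s(\varphi_{\bar P}\varphi_{H_s})=\Delta B\,\varphi_{\bar P}\,\varphi_{H_s}=\Delta\,\varphi_\rho\,\varphi_{H_s}.$$
So the densities $p_s=\bar f*H_s$ have versions which are absolutely continuous in $s$, with $\partial_sp_s=\Delta\,\rho*H_s$. The Cauchy–Schwarz inequality gives $(\rho*H_s)^2\le p_s\cdot((\rho^2/\bar f)*H_s)$. Together with (11),
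$$\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\le\frac12\int_{-1}^1\!\int\frac{(\partial_sp_s)^2}{p_s}\,dy\,ds\le\Delta^2\int\frac{\rho^2}{\bar f}\le\frac{C\epsilon^2}N .$$
The $N$-fold products thus have total variation distance at most $C\epsilon$. For small $\epsilon$, Lemma 5 gives $R_N\ge\Delta$. □

*Proof of Theorem 1*
The outliers change $\varphi_N$ by at most $2\epsilon$. By (1) and Markov's inequality, $\|\varphi_N-\varphi_F\|\le C\xi\eta$ with probability at least $1-\xi^{-2}$. We argue on this event.

Since $\varphi_F\overline{\varphi_G}$ is real, (2) gives $\|\mathrm{Im}(\varphi_N\overline{\varphi_{\tilde G}})\|\le C\xi\eta$. Hence $D=\mathrm{Im}(\varphi_G\overline{\varphi_{\tilde G}})$ satisfies $\|\varphi_PD\|\le C\xi\eta$. As $|D|\le1$, also
$$\|(\eta+|\varphi_P|)D\|\le C\xi\eta .$$
Apply the Cauchy–Schwarz inequality in Lemma 1 and take the infimum over $g$. For $\Delta=|\tilde\theta_N-\theta|$ this gives
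$$2\Delta\le(1+2\Delta)\,C_1\xi\,\omega_P(\eta),$$
where $C_1$ depends only on $\alpha$ and $b$. If $2C_1\xi\omega_P(\eta)\le1$, then $\Delta\le C_1\xi\omega_P(\eta)$. So we can take $C_0=2C_1$. The last assertion follows from dominated convergence with any fixed test function. □

*Proof of Theorem 2*
Take $g$ from Lemma 2. Then $\omega_P(\eta)\le C\eta$ on $\mathcal P$, and Theorem 1 gives $\tilde\theta_N-\theta=O_p(N^{-1/2})$ uniformly. Since $|\varphi_F(t)|\ge(2\alpha-1)\kappa e^{-Q(|t|)}$, the functions $\psi_F$ are uniformly bounded. Also $\int\psi_F\,dF=\int K\,\mathrm{Im}(1)\,dt=0$.

With $r$ from (6), set $\vartheta=\mathrm{Arg}(1+\varphi_r)\in(-\frac\pi2,\frac\pi2)$. Then
$$\vartheta(t)=\int\sin(tx)\,l(dx),\qquad l=\sum_{j\ge1}\frac{(-1)^{j+1}}j\,r^{*j}.$$
Because $r$ is one-sided, the finite signed measure $l$ is concentrated on $\{|x|\ge c\}$. By (3), $\int K\vartheta\,dt=\int xg(x)\,l(dx)=0$.

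Set $z=\varphi_N/\varphi_F-1$ and $s=(\theta-\tilde\theta_N)t$. The function $\varphi_P$ is real and has no zeros, so it is positive. Therefore
$$\mathrm{Arg}(e^{-it\tilde\theta_N}\varphi_N)=\mathrm{Arg}\big(e^{i(s+\vartheta)}(1+z)\big)=s+\vartheta+\mathrm{Im}\,z+O(s^2+|z|^2)$$
with an absolute constant. If $|s|\le\frac12$ and $|z|\le\frac12$, this is the Taylor expansion of $\log(1+z)$, since the total angle stays below $\pi$ in modulus. Otherwise it holds because the difference is at most $\frac{3\pi}2+|s|+|z|$.

Multiply by $K$, integrate and use (3). This gives
$$\hat\theta_N-\theta=\frac1N\sum_{n=1}^N\psi_F(Y_n)+O\Big((\tilde\theta_N-\theta)^2\int t^2|K|+\int|K||z|^2\Big).$$
By (1) and Lemma 2, $\mathrm E\int|K||z|^2\le C/N$. The distribution of the data entered this proof and that of Theorem 1 only through (1), which also holds for an independent sample from $F$. □

*Proof of Theorem 3*
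The upper bounds follow from Theorem 1 with $\xi=2$, using Lemma 2 in a) and Lemma 4 in b). In b) the bound of Lemma 4 tends to zero because $V_N\ge\sqrt L/C$, so Theorem 1 applies.

Lemma 7 with $S=2$ and Lemma 6 a) give $R_N\ge N^{-1/2}/C$. If (4) fails, Lemma 7 and Lemma 6 b) give $\liminf\sqrt NR_N\ge1/(C\tau(S))$ for every $S$, and $\tau(S)\to0$ as $S\to\infty$. This proves a).

Under B), let $S$ be a large multiple of $L^{1/\beta}$, so that $\sqrt N\tau(S)\le1$. Lemma 7 and Lemma 6 c) give $R_N\ge e^{-V_N}/(CL^{1+2/\beta})$. □

*Proof of Corollary 1*
All distributions in the table are normal scale mixtures (see e.g. Andrews and Mallows 1974; for stable distributions this is Bochner's subordination). The first row follows from Theorem 3 a). The other distributions satisfy B), and we compute $V_N$ by Lemma 3.

For $Q(t)=\sigma t$ we have $T=L/\sigma$ and $X(s)=\frac{2\sigma}\pi\mathrm{arcosh}(T/s)$. Hence $a(x)=T/\cosh\frac{\pi x}{2\sigma}$ and $V_N=\gamma\log N$.

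The logistic characteristic function is $\pi t/\sinh\pi t$. That of $t_\nu$ is asymptotically a multiple of $t^{(\nu-1)/2}e^{-\sqrt\nu\,t}$ as $t\to\infty$. In both cases $Q(t)=\sigma t+O(\log(2+t))$. This changes $w$ uniformly by $O(\log L)$, and hence changes (5) by $O(\log L)$.

For $Q(t)=(\sigma t)^\beta$ with $\beta>1$, we have $X(sT)\to\infty$ for every $s\in(0,1)$. So $V_N/T\to c$. In the normal case $T=\sqrt{\log N}/\sigma$ and $X(s)=\frac{2\sigma^2}\pi\sqrt{T^2-s^2}$, which gives $V_N=cT+O(1/T)$. □

*Proof of Theorem 4*
Let $f_0$ be the density of $P_0$, and let $S$ be a large multiple of $L^{1/\beta}$. Take a real even Schwartz function $k$ with $\varphi_k=1$ on $[-1,1]$ and set $k_S(x)=Sk(Sx)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\|f_0-f_0*k_S\|_1\le C\|\varphi_{P_0}(1-\varphi_{k_S})\|_{H^1}\le C\tau(S)=o(1/N).$$
Cutting off $k_S$ smoothly and sufficiently far out gives a compactly supported function $\tilde k$ with $\|\tilde k'\|_1\le CS$ and $\|f_0-f_0*\tilde k\|_1=o(1/N)$.

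For a small constant $\epsilon>0$ set $\Delta=\epsilon^2/S$ and
$$h=\tilde k*(\delta_\Delta-\delta_0),\qquad p=2(|h|+|\check h|),\qquad q=(p+h)/\epsilon .$$
Then $p$ is even, $\|p\|_1\le C\epsilon^2$, $\|q\|_1\le C\epsilon$ and $q\ge p/(2\epsilon)\ge\epsilon p$. For $J>0$ define
$$U=\delta_0-p+q*\delta_{-J}+\check q*\delta_J,\qquad\Gamma=\sum_{j\ge0}p^{*j},\qquad G'=\delta_0+\epsilon\delta_J,$$
$$G=\delta_\Delta+q*\delta_{-J}+(\check q-\epsilon p+\epsilon\delta_0)*\delta_J+\epsilon\,\check q*\delta_{2J}.$$
The measures $G$ and $G'$ are nonnegative. Choose $J=J_N$ so large that their mass outside the leading atoms lies at distance at least $c$ from these atoms. The measures $\Gamma$ and
$$\Gamma*U=\delta_0+\Gamma*(q*\delta_{-J}+\check q*\delta_J)$$
are symmetric and nonnegative, and they differ from $\delta_0$ by at most $C\epsilon$ in norm. Set $P=P_0*\Gamma$ and $P'=P_0*\Gamma*U$.

Multiplying out shows $G-G'*U=\delta_\Delta-\delta_0-h$. Therefore
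$$P*G-P'*G'=\Gamma*(\delta_\Delta-\delta_0)*(f_0-f_0*\tilde k).$$
This measure has total mass zero and norm $o(1/N)$. Now normalize $P,P',G,G'$ to probability measures. The two convolutions are divided by the same constant, which is at least one, so their distance remains $o(1/N)$. For small $\epsilon$ we have $P,P'\in\mathcal P$, and the atoms at $\Delta$ and $0$ have mass at least $(1+\alpha)/2$. Lemma 5 gives $R_N^\pm\ge\Delta/2$. □
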